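# Global and Dimension-Free Convergence of Jacobians in Non-Smooth Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based hyperparameter selection needs the Jacobian of the solution of a non-smooth convex problem. Forward-mode differentiation of proximal gradient descent converges linearly to this Jacobian, but the known bounds start after support identification or depend on a margin that can be exponentially small in the dimension. We prove a linear rate that holds from the first iteration, without a non-degeneracy assumption. In mean square over the hyperparameter, the error after $k$ iterations decays like $\exp(-k/(C\kappa^{3/2}))$, where $\kappa$ is a restricted condition number. The data are arbitrary, and the bound involves neither the dimension nor a margin. We also show that implicit differentiation at an $\varepsilon$-accurate solution has error $O(\varepsilon^{1/(C\sqrt\kappa)})$, even when the support is wrong. Explicit Lasso problems show that both powers of $\kappa$ are optimal.

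## 1. Introduction

The Lasso, the elastic net, sparse logistic regression and the dual SVM all solve a problem of the form

$$\hat\beta^{(\lambda)}\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ f(\beta)+\sum_{j=1}^p g_j(\beta_j,\lambda),\tag{1}$$

with $f$ convex and smooth, $g_j(\cdot,\lambda)$ convex, and $\lambda\in\mathbb R^r$. Tuning $\lambda$ by gradient descent on a criterion $\mathcal L(\lambda)=\mathcal C(\hat\beta^{(\lambda)})$ requires the hypergradient $\hat J^\top\nabla\mathcal C(\hat\beta)$, where $\hat J$ is the Jacobian of $\lambda\mapsto\hat\beta^{(\lambda)}$.

Bertrand et al. (2022, Sec. 3.3) proved that the Jacobians $J^{(k)}$ of proximal gradient descent (PGD) and proximal coordinate descent converge *locally* linearly to $\hat J$. They assume restricted injectivity, non-degeneracy and a continuously differentiable path. Their rate starts once the support has been identified, and their experiments show irregular behavior before that time. Their bound for inexact implicit differentiation (Sec. 3.4) also assumes the correct support.

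This leaves open how many iterations an accurate Jacobian requires. No bound can be uniform in $\lambda$, because identification is arbitrarily slow near a kink of the path (Remark 8). Discarding neighborhoods of the kinks does not settle the question, since there can be exponentially many kinks.

*Contributions.* We answer the question on average over $\lambda$, for worst-case data.

- Theorem 6 shows that the equation defining $\hat J$ is Hölder stable under perturbations of $\hat\beta$, with a dimension-free exponent of order $\kappa^{-1/2}$. This replaces the non-degeneracy assumption.
- Theorem 7, the main result, gives global linear convergence of $J^{(k)}$ for PGD and randomized proximal coordinate descent. For PGD on the Lasso, root mean square accuracy $\delta$, relative to the scale of the problem, takes $O(\kappa^{3/2}\log(\kappa/\delta))$ iterations.
- Theorem 11 bounds the error of implicit differentiation without support identification, for any inner solver.
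- Theorem 12 gives matching lower bounds. In high dimension the Jacobians can need $\sqrt\kappa$ times more iterations than the coefficients.

*General notation.* The norm $\|\cdot\|$ is Euclidean on vectors and Frobenius on Jacobians. Products and quotients of vectors are coordinate-wise. The letter $C$ denotes positive absolute constants, and $u\lesssim v$ means $u\le Cv$. We write $u_\pm=\max(\pm u,0)$ and $g=\sum_jg_j$.

## 2. Related Work

*Iterative differentiation.* For smooth contractions, convergence of derivatives goes back to Gilbert (1992), and Grazzi et al. (2020) gave non-asymptotic rates. Mehmood and Ochs (2024) treat partly smooth penalties, variable steps and momentum, under non-degeneracy. Bolte et al. (2022, Cor. 2 and 3) dispense with non-degeneracy for path differentiable contractions. They obtain convergence for almost every $\lambda$, and an asymptotic linear rate in the piecewise smooth case.

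The closest result is due to Grazzi et al. (2024, Thm. 4.1). For piecewise smooth $q$-contractions, they prove a non-asymptotic bound of order $kq^k$. Its constant contains $1/R_\lambda$, where $R_\lambda$ is the radius of a ball around the solution that meets no inactive piece. This radius tends to zero as $\lambda$ approaches a kink. In the problems of Section 4 it is exponentially small in $p$ for almost every $\lambda$. These works allow more general maps than we do. We use the structure of (1) to remove $R_\lambda$.

*Support identification.* Bounds on the identification time also depend on a margin (Nutini et al., 2019). Regularization paths can have exponentially many pieces (Gärtner et al., 2012; Mairal and Yu, 2012). Li and Singer (2018) obtain polynomially many after a random perturbation of the design. We neither perturb the data nor count pieces.

*Origin of the techniques.* Lemma 13 is a dyadic form of the mechanism that makes $v\mapsto|v|$ bounded on $H^s$ for $s<3/2$ (Bourdaud and Meyer, 1991; Oswald, 1992). Lemma 15 is a hole-filling argument, as in elliptic regularity (Widman, 1971). We parametrize monotone graphs as in Minty (1962). The lower bound uses iterated tent maps, as in Telgarsky (2016), and its folding step is modeled on the constant-resistance bridge of circuit theory.

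## 3. Hypergradients without Support Identification

### 3.1 Theoretical Framework

Let $\Lambda\subset\mathbb R^r$ be a cube of side one.

**Assumption 1** *(Penalties).* For each $j$,
$$g_j(\beta_j,\lambda)=a_j(\lambda)\,c_j(\lambda)\,\varphi_j\big(\beta_j/c_j(\lambda)\big)+\tfrac12b_j(\lambda)\beta_j^2,$$
where $\varphi_j$ is proper, closed and convex. Each of $a_j,b_j,c_j$ is a nonnegative constant times $e^{\langle w,\lambda\rangle}$, with its own $w$ satisfying $\|w\|_1\le1$. At the center of $\Lambda$, $a_j=c_j=1$.

The last condition is a normalization, obtained by rescaling $\varphi_j$. Up to this rescaling, the usual examples are as follows.

| Problem | $\varphi_j$ | $a_j$ | $b_j$ | $c_j$ |
|---|---|---|---|---|
| Lasso, sparse logistic regression | $\lvert\cdot\rvert$ | $e^\lambda$ | $0$ | $1$ |
| weighted Lasso | $\lvert\cdot\rvert$ | $e^{\lambda_j}$ | $0$ | $1$ |
| elastic net | $\lvert\cdot\rvert$ | $e^{\lambda_1}$ | $e^{\lambda_2}$ | $1$ |
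| dual SVM | $\iota_{[0,1]}$ | $1$ | $0$ | $e^\lambda$ |

Set $F(\beta,\lambda)=f(\beta)+\frac12\sum_jb_j(\lambda)\beta_j^2$. Its gradient and Hessian are taken in $\beta$.

**Assumption 2** *(Smoothness).* The function $f$ is convex, $\nabla^2f$ is $M$-Lipschitz in spectral norm, and $\nabla^2F\preceq L\,\mathrm{Id}$. The step size is $\gamma=1/L$. Each $P_j=\operatorname{prox}_{\gamma\varphi_j}$ has at most $m$ *breakpoints*, where $m\ge1$. On each open interval that they delimit, $P_j$ has an $(M/L)$-Lipschitz derivative.

In the table, each $P_j$ is piecewise affine and $m=2$.

**Definition 3** *(Joint support).* Let $S(x,\tilde x)$ be the set of indices $j$ such that $x_j\ne\tilde x_j$ or $\partial\varphi_j(x_j)$ is a singleton. Given a convex set $\mathcal U\subset\mathbb R^p$ and $0<\mu\le L/2$, call a set $S$ *regular* if $\nabla^2_{S,S}F\succeq\mu\,\mathrm{Id}$ on $\mathcal U\times\Lambda$.

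**Assumption 4** *(Restricted injectivity).* There are solutions $\hat\beta^{(\lambda)}\in\mathcal U$ such that, with $\hat x(\lambda)=\hat\beta^{(\lambda)}/c(\lambda)$, the set $S(\hat x(\lambda),\hat x(\tilde\lambda))$ is regular for all $\lambda,\tilde\lambda\in\Lambda$.

Let $\kappa=L/\mu$, and let $B>0$ bound $\|\hat\beta^{(\lambda)}\|$ and $\|\nabla F(\hat\beta^{(\lambda)},\lambda)\|/L$ on $\Lambda$.

For $\beta\in\mathbb R^p$, put $z=\beta-\gamma\nabla f(\beta)$ and $\beta^+=\operatorname{prox}_{\gamma g(\cdot,\lambda)}(z)$. Call $\beta$ *admissible* at $\lambda$ if $\beta\in\mathcal U$ and $S(\beta^+/c,\hat x)$ is regular.

If $F$ is $\mu$-strongly convex, as for the elastic net with any design, then Assumption 4 holds with $\mathcal U=\mathbb R^p$ and **every point is admissible**. For the Lasso with more features than samples, it suffices that the solutions and $\beta^+$ be $s$-sparse and that the smallest $2s$-sparse eigenvalue of $\nabla^2f$ be at least $\mu$.

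*The Jacobian update.* Let $A_j=(1+\gamma b_j)c_j$. There is a unique $s_j$ such that
$$z_j=A_jx_j+a_jy_j,\qquad x_j=P_j(s_j),\qquad y_j=s_j-P_j(s_j).\tag{2}$$
Since $y_j\in\gamma\partial\varphi_j(x_j)$, we have $\beta_j^+=c_jx_j$. With $\varpi_j=P_j'(s_j)$, differentiating (2) gives the partial derivatives of the proximal operator in $z_j$ and in $\lambda$:
$$D_j=\frac{c_j\varpi_j}{A_j\varpi_j+a_j(1-\varpi_j)},\qquad E_{j:}=x_j\nabla c_j-D_j(x_j\nabla A_j+y_j\nabla a_j).\tag{3}$$
At a breakpoint any $\varpi_j\in[0,1]$ may be used, except that we take $\varpi_j=0$ when $\partial\varphi_j(x_j)$ is not a singleton. Away from breakpoints this last property is automatic. One step of forward-mode differentiation is
$$\mathcal T_\beta(J)=\operatorname{diag}(D)\big(\mathrm{Id}-\gamma\nabla^2f(\beta)\big)J+E.$$

**Lemma 5.** *Let $\rho=\sqrt{1-1/\kappa}$. If $\beta$ is admissible, then $\|\beta^+-\hat\beta\|\le\rho\|\beta-\hat\beta\|$ and $\mathcal T_\beta$ is $\rho$-Lipschitz.*

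*Proof.* Let $G$ be $\nabla^2f(\beta)$ or the mean of $\nabla^2f$ on $[\beta,\hat\beta]$. Let $\Delta$ be diagonal, supported on a regular set, with $0\le\Delta_{jj}\le1/(1+\gamma b_j)$. For $v=\Delta w$,
$$\|(\mathrm{Id}-\gamma G)v\|^2\le\|v\|^2-\gamma v^\top Gv\le\sum_j(1+\gamma b_j-\gamma\mu)v_j^2\le(1-\gamma\mu)\|w\|^2,$$
where the last step uses $\gamma\mu\le1/2$. By transposition, $\Delta(\mathrm{Id}-\gamma G)$ has spectral norm at most $\rho$. For the first claim, fill $\Delta$ with the difference quotients of the proximal operator between $z$ and $\hat z=\hat\beta-\gamma\nabla f(\hat\beta)$, with $0/0=0$. For the second, take $\Delta=\operatorname{diag}(D)$. ∎

### 3.2 Stability of the Jacobian Equation

The map $\beta\mapsto\mathcal T_\beta$ jumps whenever the support changes. The next theorem shows that these jumps have little effect on $\hat J$. Define
$$\alpha=\frac{10^{-5}}{m\sqrt\kappa},\qquad K=m\sqrt r\,\kappa^3\Big(1+\frac{MB}{L}\Big)B.$$
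The numerical constant and the power of $\kappa$ in $K$ are not optimized.

**Theorem 6** *(Hölder stability).* *Suppose Assumptions 1, 2 and 4 hold. Then $\lambda\mapsto\hat\beta^{(\lambda)}$ is Lipschitz, so $\hat J$ exists almost everywhere. There is a measurable function $\Omega\ge\|\hat J\|$ on $\Lambda$ with*
$$\int_\Lambda\Omega(\lambda)^2\,d\lambda\le CK^2$$
*such that, for almost every $\lambda$ and every $\beta\in\mathbb R^p$,*
$$\|\mathcal T_\beta(\hat J)-\hat J\|\le\Omega(\lambda)\,(\varepsilon^\alpha+\varepsilon),\qquad\varepsilon=\|\beta-\hat\beta\|/B.$$

The proof is in Appendix B. The derivative of the path oscillates mainly through coordinates that cross breakpoints. A coordinate that crosses the same breakpoint repeatedly must reverse direction, so crossings are in turn controlled by oscillations at coarser scales. These two facts force the oscillation to decay geometrically across scales. Coordinates close to a breakpoint then carry only a small part of the derivative, however many of them there are.

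### 3.3 Hypergradient Computation: Iterative Differentiation

Fix $\pi\in(0,1]$. At iteration $k$, draw a set of indices, independently of the past, that contains each index with probability $\pi$. Replace the corresponding rows of $(\beta^{(k)},J^{(k)})$ by those of $\big((\beta^{(k)})^+,\mathcal T_{\beta^{(k)}}(J^{(k)})\big)$.

For $\pi=1$ this is forward-mode PGD. Drawing one uniform index gives forward-mode randomized coordinate descent, and $\pi k=k/p$ counts epochs. The symbol $\mathbb E$ refers only to these draws.

**Theorem 7** *(Global linear convergence of the Jacobian).* *Suppose Assumptions 1, 2 and 4 hold. For almost every $\lambda$, if $\|\beta^{(0)}-\hat\beta\|\le B$ and the iterates are admissible, then for all $k\ge0$,*
$$\big(\mathbb E\|J^{(k)}-\hat J\|^2\big)^{1/2}\le e^{-\pi k/(4\kappa)}\|J^{(0)}-\hat J\|+C\kappa\,\Omega(\lambda)\,e^{-\alpha\pi k/(2\kappa)}.$$
*In particular, for PGD started at $\beta^{(0)}=0$, $J^{(0)}=0$, with admissible iterates on $\Lambda$,*
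$$\Big(\int_\Lambda\|J^{(k)}-\hat J\|^2d\lambda\Big)^{1/2}\le C\kappa K\exp\Big(-\frac{k}{Cm\,\kappa^{3/2}}\Big).\tag{4}$$

*Proof.* Let $\varepsilon_k=\|\beta^{(k)}-\hat\beta\|/B$. Lemma 5 gives $\mathbb E\varepsilon_{k+1}^2\le(1-\pi+\pi\rho^2)\mathbb E\varepsilon_k^2$, so $\mathbb E\varepsilon_k^2\le e^{-\pi k/\kappa}$. By Jensen's inequality, $\mathbb E(\varepsilon_k^\alpha+\varepsilon_k)^2\le4e^{-\alpha\pi k/\kappa}$.

Lemma 5, Theorem 6 and convexity of the square give
$$\|\mathcal T_{\beta^{(k)}}(J^{(k)})-\hat J\|^2\le\rho\|J^{(k)}-\hat J\|^2+\frac{\Omega^2(\varepsilon_k^\alpha+\varepsilon_k)^2}{1-\rho}.$$
Since $1-\rho\ge1/(2\kappa)$, the sequence $u_k=\mathbb E\|J^{(k)}-\hat J\|^2$ satisfies
$$u_{k+1}\le e^{-\pi/(2\kappa)}u_k+8\pi\kappa\,\Omega^2e^{-\alpha\pi k/\kappa}.$$
Unrolling, and using $\sum_{i\ge0}e^{-(1/2-\alpha)\pi i/\kappa}\lesssim\kappa/\pi$, proves the first bound. Integrating its square proves (4). ∎

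For PGD, Markov's inequality gives a statement at individual hyperparameters. Outside a subset of $\Lambda$ of measure $\delta$, the error is at most $\delta^{-1/2}$ times the right side of (4), simultaneously for all $k$.

**Remark 8** *(An exceptional set is necessary).* Take $p=1$, $f(\beta)=\mu(\beta-1)^2/2$, the Lasso penalty, $\beta^{(0)}=1$ and $J^{(0)}=0$. If $e^\lambda>\mu$, then $\hat J=0$. As $e^\lambda\downarrow\mu$, the iterates stay positive for arbitrarily long. During that time, $J^{(k)}=-(1-(1-\gamma\mu)^k)e^\lambda/\mu$.

**Remark 9** *(The local rate).* Suppose the path is differentiable at $\lambda$ and, for $\beta=\hat\beta$, no $s_j$ in (2) is a breakpoint. For the penalties in the table, the latter condition is non-degeneracy. The indicator in (10) below then vanishes for small $\varepsilon$. The residual in Theorem 6 becomes $O(\varepsilon)$, and Lemma 5 recovers the known local rate $O(k\rho^k)$ for PGD.

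**Remark 10** *(Other ranges).* Larger domains can be covered by unit cubes. For a cube of side $\ell<1$, rescaling $\lambda$ gives the same bounds for the normalized integral, with $K/\ell$ in place of $K$. The results therefore apply to a small random perturbation of a prescribed hyperparameter.

### 3.4 Hypergradient Computation: Approximate Implicit Differentiation

For admissible $\beta$, let $J_\beta$ be the fixed point of $\mathcal T_\beta$. This is the implicit differentiation formula of Bertrand et al. (2022), evaluated at $\beta$, with the support read from $\beta^+$. It requires a linear solve only on that support.

**Theorem 11** *(Error bound without identification).* *Suppose Assumptions 1, 2 and 4 hold. For almost every $\lambda$, every $\varepsilon\le1$ and every admissible $\beta$ with $\|\beta-\hat\beta\|\le\varepsilon B$,*
$$\|J_\beta-\hat J\|\le4\kappa\,\Omega(\lambda)\,\varepsilon^\alpha.$$
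*If $\nabla\mathcal C$ is $L_{\mathcal C}$-Lipschitz, then*
$$\|J_\beta^\top\nabla\mathcal C(\beta)-\nabla\mathcal L(\lambda)\|\le\Omega(\lambda)\big(4\kappa\|\nabla\mathcal C(\beta)\|\,\varepsilon^\alpha+L_{\mathcal C}B\varepsilon\big).$$

*Proof.* Lemma 5 and Theorem 6 give $\|J_\beta-\hat J\|\le\rho\|J_\beta-\hat J\|+2\Omega\varepsilon^\alpha$, which proves the first claim. The hypergradient error equals $(J_\beta-\hat J)^\top\nabla\mathcal C(\beta)+\hat J^\top(\nabla\mathcal C(\beta)-\nabla\mathcal C(\hat\beta))$, which proves the second. ∎

The function $\Omega$ does not depend on how $\beta$ was computed. The theorem thus covers cyclic coordinate descent, working set methods and accelerated solvers.

## 4. Optimality of the Rates

The coefficients of PGD converge on the time scale $\kappa$, whereas (4) has time scale $\kappa^{3/2}$. This gap cannot be removed, even for the Lasso with one hyperparameter.

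**Theorem 12** *(Lower bound).* *For every $\kappa\ge C$ and $k\ge1$, there is a Lasso problem with $p\le C(1+k/\kappa)$ and $(L/\kappa)\mathrm{Id}\preceq\nabla^2f\preceq L\,\mathrm{Id}$ with the following property. Take $\Lambda=[0,1]$ and the smallest valid $B$, and run PGD from zero with step $1/L$. For all but finitely many $\lambda\in\Lambda$,*
$$\min\big(\|J^{(k)}-\hat J\|,\ \|J_{\beta^{(k)}}-\hat J\|\big)\ge\frac{B}{C\kappa^{3/2}}\exp\Big(-\frac{Ck}{\kappa^{3/2}}\Big).$$

The proof is in Appendix C. Together with (4), it determines the number of PGD iterations that guarantees root mean square Jacobian error $\delta B$ on all Lasso problems of condition number $\kappa\ge C$. For $\delta\le\kappa^{-3}/C$, this number is
$$\Theta\big(\kappa^{3/2}\log(1/\delta)\big).$$

The exponent in Theorem 11 is also of optimal order. Since $\|\beta^{(k)}-\hat\beta\|\le Be^{-k/(2\kappa)}$, letting $k\to\infty$ shows that any exponent valid with a dimension-free prefactor is at most $C/\sqrt\kappa$.

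## 5. Conclusion

Support identification is not needed for an accurate Jacobian. Under restricted injectivity, iterative and implicit differentiation satisfy global, dimension-free bounds for most hyperparameters, and the dependence of their exponents on $\kappa$ is optimal.

The global statement has a price: restricted injectivity must hold uniformly over the supports visited, and the penalties must have the form in Assumption 1. We also do not obtain a global bound for differentiation *through cyclic* coordinate descent, which the local theorem of Bertrand et al. (2022) covers. Our argument would need an analogue of Lemma 5 for a cyclic sweep with changing supports.

## References

- Q. Bertrand, Q. Klopfenstein, M. Massias, M. Blondel, S. Vaiter, A. Gramfort and J. Salmon. Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. *JMLR* 23, 2022. arXiv:2105.01637.
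- J. Bolte, E. Pauwels and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. *NeurIPS*, 2022. arXiv:2206.00457.
- G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97, 1991.
- B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3, 2012.
- J. C. Gilbert. Automatic differentiation and iterative processes. *Optim. Methods Softw.* 1, 1992.
- R. Grazzi, L. Franceschi, M. Pontil and S. Salzo. On the iteration complexity of hypergradient computation. *ICML*, 2020.
- R. Grazzi, M. Pontil and S. Salzo. Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. *ICML*, 2024. arXiv:2403.11687.
- Y. Li and Y. Singer. The well tempered Lasso. *ICML*, 2018.
- J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.
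- S. Mehmood and P. Ochs. Automatic differentiation of optimization algorithms with time-varying updates. arXiv:2410.15923, 2024.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- J. Nutini, M. Schmidt and W. Hare. "Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern? *Optim. Lett.* 13, 2019.
- P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Comment. Math. Univ. Carolin.* 33, 1992.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5, 1971.

## Appendix A. Additional Lemmas

Let $\mathcal D_n$ be the partition of $[0,1]$ into $2^n$ equal intervals, and let $\langle u\rangle_I$ be the mean of $u$ on $I$. Let $\Pi_nu$ equal $\langle u\rangle_I$ on each $I\in\mathcal D_n$, with $\Pi_{-1}=0$. A function $v$ *crosses* $\theta$ on $I$ if $\theta$ lies strictly between the values of $v$ at the endpoints of $I$.

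We use two standard facts about a Lipschitz function $v$. Its derivative vanishes almost everywhere on the preimage of a countable set. For an interval $U$, the function $v'\mathbf 1\{v\in U\}$ is almost everywhere the derivative of $v$ clipped to $\overline U$.

**Lemma 13** *(Crossings).* *Let $v:[0,1]\to\mathbb R$ be Lipschitz and $d_i=(\Pi_i-\Pi_{i-1})v'$. For all $\theta\in\mathbb R$ and $n\ge0$,*
$$\sum_{I\in\mathcal D_n:\ v\text{ crosses }\theta\text{ on }I}|I|\,\langle v'\rangle_I^2\le28\sum_{i=0}^n2^{-(n-i)/2}\int_0^1d_i^2.$$

*Proof.* Let $t_1<\dots<t_q$ be the midpoints of the intervals with an upward crossing. Between two consecutive such intervals, some interval of $\mathcal D_n$ has negative mean slope. Call its midpoint $\tilde t_l\in(t_l,t_{l+1})$. Set $\tilde t_q=2$, and extend all step functions by zero outside $[0,1]$. Then
$$0<\Pi_nv'(t_l)\le\Pi_nv'(t_l)-\Pi_nv'(\tilde t_l)=\sum_{i\le n}\big(d_i(t_l)-d_i(\tilde t_l)\big).$$

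Fix $i$. A nonzero difference involves two distinct cells, counting $(1,\infty)$ as a cell. The segments $[t_l,\tilde t_l]$ are disjoint, so each cell of $\mathcal D_i$ occurs in at most two nonzero differences. Hence $\sum_l(d_i(t_l)-d_i(\tilde t_l))^2\le4\cdot2^i\int d_i^2$.

By Minkowski's inequality, upward crossings contribute at most $4\big(\sum_{i\le n}2^{-(n-i)/2}\|d_i\|_{L^2}\big)^2$. The same holds for downward crossings. Cauchy–Schwarz and $8/(1-2^{-1/2})<28$ finish the proof. ∎

**Lemma 14** *(Energy near a level).* *For Lipschitz $v$, $\theta\in\mathbb R$, $\eta>0$ and $n\ge0$,*
$$\int_0^1v'^2\,\mathbf 1\{|v-\theta|\le\eta|v'|\}\le11\int_0^1(v'-\Pi_nv')^2+18\cdot2^n\eta\int_0^1v'^2.$$

*Proof.* Fix $I\in\mathcal D_n$. By symmetry, assume $\sigma=\langle v'\rangle_I\ge0$. Where $|v'-\sigma|\ge\sigma/2$, we have $v'^2\le9(v'-\sigma)^2$. It remains to treat
$$G=\{t\in I:\ \sigma/2<v'<3\sigma/2,\ |v-\theta|\le\eta v'\}.$$
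Clipping gives $\int_Iv'\mathbf 1\{|v-\theta|<2\eta\sigma\}\le4\eta\sigma$. Therefore $\sigma|G|/2\le4\eta\sigma+\int_I(v')_-$. Since $4\sigma(v')_-\le(v'-\sigma)^2$,
$$\int_Gv'^2\le\tfrac94\sigma^2|G|\le18\eta\sigma^2+\tfrac98\int_I(v'-\sigma)^2.$$
Use $\sigma^2\le2^n\int_Iv'^2$ and sum over $I$. ∎

**Lemma 15** *(Hole filling).* *Let $(e_i)_{i\ge0}$ be nonnegative and summable, $\Gamma\ge1$ and $R\ge0$. Suppose that for all $n\ge0$,*
$$\sum_{i>n}e_i\le\Gamma\sum_{i\le n}2^{-(n-i)/2}e_i+R2^{-n}.$$
*Then $\sum_i\omega^ie_i\le2\sum_ie_i+R$, where $\omega=1+1/(10\Gamma)$.*

*Proof.* Let $T_N=\sum_{i\le N}\omega^ie_i$. Multiply the hypothesis by $\omega^n$ and sum over $n\le N$. Since $\sum_{n<i}\omega^n=10\Gamma(\omega^i-1)$, the left side is at least $10\Gamma(T_N-\sum_ie_i)$. Since $\omega\le1.1$, the right side is at most $5\Gamma T_N+3R$. Rearrange and let $N\to\infty$. ∎

## Appendix B. Proof of Theorem 6

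Divide $\beta$ by $B$ and the objective by $LB^2$. This divides Jacobians by $B$ and replaces $M$ by $MB/L$. We may thus assume $L=B=\gamma=1$ and $\mu=1/\kappa$. On $\Lambda$ we have $a_j,c_j\in[1/2,2]$ and $b_j\in[0,1]$. Their first and second partial derivatives are bounded by $2$.

Set
$$\hat y=-\nabla F(\hat\beta,\lambda)/a,\qquad\hat s=\hat x+\hat y,\qquad\zeta=\hat x+\sqrt\kappa\,\hat y.$$
Optimality gives $\hat y_j\in\partial\varphi_j(\hat x_j)$. Hence $\hat x_j=P_j(\hat s_j)$, and $\hat z=A\hat x+a\hat y$ is the decomposition (2). Also $\|\hat x\|,\|\hat y\|\le2$.

Both $\hat x_j$ and $\hat y_j$ are fixed nondecreasing functions of $\hat s_j$. So $\zeta_j$ is a fixed increasing function of $\hat s_j$, with slopes in $[1,\sqrt\kappa]$. Let $\Theta_j$ be the image of the breakpoints under this function.

Fix a coordinate direction of $\Lambda$. We work on a segment in that direction, parametrized by $t\in[0,1]$. A prime on a function of $\lambda$ denotes its derivative in $t$.

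**Step 1: the path is Lipschitz.** Take two parameters $t,\tilde t$ at distance $h$, and put $v=c(t)(\hat x(t)-\hat x(\tilde t))$. Subtract the identities $a\hat y=-\nabla F(c\hat x,\cdot)$ at $t$ and $\tilde t$. This gives
$$a(t)\big(\hat y(t)-\hat y(\tilde t)\big)=-\bar Hv+w,\qquad\|w\|\lesssim h,$$
where $\bar H$ is the mean of $\nabla^2F(\cdot,t)$ between the two solutions. By monotonicity of each $\partial\varphi_j$, the left side has nonnegative inner product with $v$. The vector $v$ is supported on a regular set, so $\mu\|v\|\le\|w\|$.

Thus $\hat x,\hat y,\hat s,\hat\beta$ are $C\kappa$-Lipschitz in $t$, and $\|\zeta'\|\lesssim\kappa^{3/2}$. Since this holds in every coordinate direction, these maps are Lipschitz on $\Lambda$.

**Step 2: oscillation is controlled by crossings.** Let $H(t)=\nabla^2F(\hat\beta(t),t)$. For almost every $t$,
$$a\hat y'+H(c\hat x')=-a'\hat y-H(c'\hat x)-b'c\hat x.\tag{5}$$
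Both $H$ (in spectral norm) and the right side of (5) are $C(1+M)\kappa$-Lipschitz.

Fix an interval $I=[t_0,t_1]$ of length $h$. For $t,\tilde t\in I$, put
$$\xi=c(t_0)\big(\hat x'(t)-\hat x'(\tilde t)\big),\qquad\eta=a(t_0)\big(\hat y'(t)-\hat y'(\tilde t)\big).$$
Freeze the coefficients of (5) at $t_0$ and subtract the equations at $t$ and $\tilde t$. We obtain
$$\|\eta+H(t_0)\xi\|\lesssim(1+M)\kappa^2h,\qquad\|\xi\|,\|\eta\|\lesssim\kappa.$$

The set where $\partial\varphi_j$ has more than one element is countable, and $\hat x_j'=0$ almost everywhere on its preimage. So for almost every pair $(t,\tilde t)$, the vector $\xi$ is supported on the regular set $S(\hat x(t),\hat x(\tilde t))$. As $0\preceq H(t_0)\preceq\mathrm{Id}$, we get $2\xi^\top H(t_0)\xi\ge\mu\|\xi\|^2+\|H(t_0)\xi\|^2$. Consequently,
$$\mu\|\xi\|^2+\|\eta\|^2\le-2\xi^\top\eta+C(1+M)\kappa^3h.$$
Moreover, $\|\zeta'(t)-\zeta'(\tilde t)\|^2\le8\kappa(\mu\|\xi\|^2+\|\eta\|^2)$. Averaging over $(t,\tilde t)\in I^2$ yields
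$$\big\langle\|\zeta'-\langle\zeta'\rangle_I\|^2\big\rangle_I\le16\kappa\sum_ja_j(t_0)c_j(t_0)\,V_j+C(1+M)\kappa^4h,\tag{6}$$
where $V_j=\langle\hat x_j'\rangle_I\langle\hat y_j'\rangle_I-\langle\hat x_j'\hat y_j'\rangle_I$.

We bound $V_j$ in two ways. First, $\hat x_j'\hat y_j'\ge0$ almost everywhere, so in all cases
$$V_j\le\langle\hat x_j'\rangle_I\langle\hat y_j'\rangle_I\le\frac{\langle\zeta_j'\rangle_I^2}{4\sqrt\kappa}.$$

Second, suppose $\zeta_j$ crosses no point of $\Theta_j$ on $I$. We claim that
$$V_j\le Mh\,|\langle\hat s_j'\rangle_I|^3.$$
Let $U$ be the open interval between $\hat s_j(t_0)$ and $\hat s_j(t_1)$. If $U$ is empty, then $\langle\hat x_j'\rangle_I=0$ and $V_j\le0$. Otherwise $U$ contains no breakpoint. Let $\bar\varpi$ be the mean of $P_j'$ on $U$. Then
$$\langle\hat x_j'\rangle_I\langle\hat y_j'\rangle_I=\bar\varpi(1-\bar\varpi)\langle\hat s_j'\rangle_I^2,$$
and $P_j'(1-P_j')\ge\bar\varpi(1-\bar\varpi)-M|U|$ on $U$. Clipping gives $\langle\hat s_j'\mathbf 1\{\hat s_j\in U\}\rangle_I=\langle\hat s_j'\rangle_I$. Restricting to $\{\hat s_j\in U\}$ and using Jensen's inequality, we find
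$$\langle\hat x_j'\hat y_j'\rangle_I\ge\big(\bar\varpi(1-\bar\varpi)-M|U|\big)_+\langle\hat s_j'\rangle_I^2.$$
The claim follows from $|U|=h|\langle\hat s_j'\rangle_I|$.

Since $a_jc_j\le4$ and $\sum_j|\langle\hat s_j'\rangle_I|^3\le\|\langle\hat s'\rangle_I\|^3\lesssim\kappa^3$, inequality (6) becomes
$$\big\langle\|\zeta'-\langle\zeta'\rangle_I\|^2\big\rangle_I\le16\sqrt\kappa\sum_{j\in\mathcal X(I)}\langle\zeta_j'\rangle_I^2+C(1+M)\kappa^4h,\tag{7}$$
where $\mathcal X(I)$ is the set of $j$ such that $\zeta_j$ crosses a point of $\Theta_j$ on $I$.

**Step 3: oscillation decays across scales.** Let $e_i=\int_0^1\|(\Pi_i-\Pi_{i-1})\zeta'\|^2$. By orthogonality,
$$\sum_{i>n}e_i=\int_0^1\|\zeta'-\Pi_n\zeta'\|^2,\qquad\sum_ie_i\lesssim\kappa^3.$$
Multiply (7) by $|I|$ and sum over $I\in\mathcal D_n$. Apply Lemma 13 to each $\zeta_j$ and each point of $\Theta_j$. This gives the hypothesis of Lemma 15 with $\Gamma=448m\sqrt\kappa$ and $R=C(1+M)\kappa^4$. Therefore
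$$\int_0^1\|\zeta'-\Pi_n\zeta'\|^2\lesssim(1+M)\kappa^4\,\omega^{-n},\qquad\omega=1+\frac1{4480\,m\sqrt\kappa}.\tag{8}$$
The choice of $\alpha$ ensures $\omega\ge16^{4\alpha}$.

**Step 4: an averaged form of non-degeneracy.** On $\Lambda$, define
$$W_n=\sum_j\zeta_j'^2\,\mathbf 1\{\operatorname{dist}(\zeta_j,\Theta_j)\le4^{-n}|\zeta_j'|\},\qquad\Omega_0^2=\sum_{n\ge0}\omega^{n/2}W_n.$$
Lemma 14 with $\eta=4^{-n}$, inequality (8) and Fubini's theorem give $\int_\Lambda W_n\lesssim m(1+M)\kappa^4\omega^{-n}$. Hence
$$\int_\Lambda\Omega_0^2\lesssim m^2(1+M)\kappa^{9/2}.$$

At every point of differentiability where $\Omega_0<\infty$, we claim that for all $v\in\mathbb R^p$,
$$\sum_j\zeta_j'^2\,\mathbf 1\{\operatorname{dist}(\zeta_j,\Theta_j)\le|v_j|\}\lesssim(\Omega_0^2+\kappa^3)\,\|v\|^{2\alpha}.\tag{9}$$
An index counted in (9) but not in $W_n$ has $|\zeta_j'|\le4^n|v_j|$. The left side is thus at most $\Omega_0^216^{-2\alpha n}+16^n\|v\|^2$ for every $n$. If $0<\|v\|\le1$, choose $n$ with $16^{-n-1}<\|v\|\le16^{-n}$. If $v=0$, let $n\to\infty$. If $\|v\|>1$, use $\|\zeta'\|^2\lesssim\kappa^3$. This proves (9).

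**Step 5: the residual.** Fix such a point and any $\beta$. Let $x,y,s$ be given by (2). Since $A_j,a_j\ge1/2$, we have $\|s-\hat s\|\le2\|z-\hat z\|\le2\varepsilon$. The same bound holds for $\|x-\hat x\|$ and $\|y-\hat y\|$.

Consider the column of $\mathcal T_\beta(\hat J)-\hat J$ for the chosen direction. Use (3), together with
$$(\mathrm{Id}-\nabla^2f(\hat\beta))\hat\beta'=\hat z'=(A\hat x+a\hat y)',\qquad\hat\beta'=(c\hat x)'.$$
The $j$-th entry of the column equals
$$\begin{aligned}&D_j\big[(\nabla^2f(\hat\beta)-\nabla^2f(\beta))\hat\beta'\big]_j+(c_j'-D_jA_j')(x_j-\hat x_j)-D_ja_j'(y_j-\hat y_j)\\&\qquad+\frac{a_jc_j}{A_j\varpi_j+a_j(1-\varpi_j)}\,(\varpi_j\hat s_j'-\hat x_j').\end{aligned}$$
The first line defines a vector of norm at most $C(1+M)\kappa\varepsilon$. The fraction is at most $8$.

If the closed segment between $s_j$ and $\hat s_j$ contains no breakpoint, then $\hat x_j'=P_j'(\hat s_j)\hat s_j'$ and $|\varpi_j-P_j'(\hat s_j)|\le M|s_j-\hat s_j|$. Otherwise $\operatorname{dist}(\zeta_j,\Theta_j)\le\sqrt\kappa|s_j-\hat s_j|$. In that case we use $|\varpi_j\hat s_j'-\hat x_j'|\le|\hat s_j'|\le|\zeta_j'|$, which holds because $\hat x_j'$ lies between $0$ and $\hat s_j'$. In both cases,
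$$|\varpi_j\hat s_j'-\hat x_j'|\le M|s_j-\hat s_j||\hat s_j'|+|\zeta_j'|\,\mathbf 1\{\operatorname{dist}(\zeta_j,\Theta_j)\le\sqrt\kappa|s_j-\hat s_j|\}.\tag{10}$$

Apply (9) with $v=\sqrt\kappa(s-\hat s)$, and note that $(2\sqrt\kappa)^\alpha\le2$. The column has norm at most
$$C\big(\Omega_0+(1+M)\kappa^{3/2}\big)(\varepsilon^\alpha+\varepsilon).$$
For $C$ large, the prefactor also bounds $\|\hat\beta'\|$. Let $\Omega^2$ be the sum of the squared prefactors over the $r$ directions. Step 4 gives $\int_\Lambda\Omega^2\lesssim K^2$. ∎

## Appendix C. Proof of Theorem 12

*Overview.* We build a coefficient of size at most $2^{-N}$ whose derivative is of order $e^{-CN/\sqrt\kappa}$, up to a polynomial factor. We then arrange for PGD to keep it at zero for about $\kappa N$ iterations. Auxiliary notation is local to this appendix.

Write $\theta=e^\lambda\in[1,e]$. Fix $\sigma\in(0,1/2]$ and an integer $N\ge1$, to be chosen later. Put
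$$q=\frac{1-\sigma}{1+\sigma},\qquad h_\ell=(q/2)^\ell,\qquad\psi(t)=\tfrac14(t_+^2+\sigma^2t_-^2).$$

**Step 1: a convex problem that iterates tent maps.** For every $t\in\mathbb R$,
$$\min_u\Big\{\psi(t-u)+\psi(-t-u)+\frac\sigma2u^2\Big\}=\frac\sigma2t^2,\quad\text{attained at }u=q|t|.\tag{11}$$
Indeed, the objective is strictly convex in $u$ and even in $t$. For $t\ge0$, its derivative at $u=qt$ is $t\,[-(1-q)/2+\sigma^2(1+q)/2+\sigma q]=0$. Substitution gives the value.

For $u=(u_0,\dots,u_N)$, let $t_\ell^\pm=\pm(u_\ell-h_\ell)-u_{\ell+1}$ and
$$\Psi(u)=\frac\sigma2u_0^2+2\sigma(1-\theta)u_0+\sum_{\ell=0}^{N-1}\big[\psi(t_\ell^+)+\psi(t_\ell^-)+\sigma h_\ell u_\ell\big]+\frac\sigma2u_N^2.$$
By (11), eliminating $u_N$ leaves $\frac\sigma2(u_{N-1}-h_{N-1})^2+\sigma h_{N-1}u_{N-1}$, which is $\frac\sigma2u_{N-1}^2$ plus a constant. Continuing backward shows that the minimizer is
$$\hat u_0=\theta-1,\qquad\hat u_{\ell+1}=q\,|\hat u_\ell-h_\ell|.$$
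By induction, $\hat u_\ell\in[0,2h_\ell]$. In particular,
$$0\le\hat u_N\le2^{1-N},\qquad|d\hat u_N/d\lambda|=\theta q^N\ \text{ for all but finitely many }\lambda.\tag{12}$$

**Step 2: reduction to a Lasso problem.** We have
$$\psi(t)=\min_{v\ge0}\tfrac14\big[\sigma^2t^2+(1-\sigma^2)(t+v)^2\big],\quad\text{attained at }v=t_-.$$
Introduce one such variable for each $t_\ell^\pm$, and let $\xi=(u,v)\in\mathbb R^{3N+1}$. Minimizing $\Psi$ amounts to minimizing $Q(\xi)-2\sigma\theta\xi_1$ over $\xi\ge0$. Here $\xi_1=u_0$, and $Q$ is a quadratic independent of $\theta$.

At the minimizer $\hat\xi$ we have $|t_\ell^\pm|\le2$, so the entries of $\hat\xi$ lie in $[0,2]$. The gradient $G=\nabla Q(\hat\xi)-2\sigma\theta e_1$ vanishes on the $u$ variables and has entries $(1-\sigma^2)(t^\pm_\ell)_+/2$ on the others. Thus $G$ has entries in $[0,1]$ and vanishes where $\hat\xi$ is positive.

The eigenvalues of $\nabla^2Q$ lie in $[\sigma^2/C,C]$, independently of $N$. This follows from $\sigma^2t^2+(1-\sigma^2)(t+v)^2\ge\sigma^2(t^2+v^2)/3$ and $(u-\tilde u)^2+(u+\tilde u)^2=2u^2+2\tilde u^2$.

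Let $A=\mathrm{Id}+2\sigma e_1e_1^\top$. For $\chi=(\xi,\tilde\xi)\in\mathbb R^{6N+2}$, define
$$f_0(\chi)=Q(\xi)+\tfrac12\|\tilde\xi+A\xi-7\cdot\mathbf 1\|^2,\qquad\hat\chi=\big(\hat\xi,\ (7-\theta)\mathbf 1-A\hat\xi\big).$$
The second block of $\hat\chi$ is positive, and $\nabla f_0(\hat\chi)=(G-\theta\mathbf 1,-\theta\mathbf 1)$. Hence $\hat\chi$ minimizes $f_0+\theta\|\cdot\|_1$. Also $\|\hat\chi\|+1\le C_1\sqrt N$ for an absolute constant $C_1\ge1$.

The map $(\xi,\tilde\xi)\mapsto(\xi,\tilde\xi+A\xi)$ and its inverse have bounded norms. So $\nu\,\mathrm{Id}\preceq\nabla^2f_0\preceq C\,\mathrm{Id}$, where $\nu=\sigma^2/C_2$ and $C_2\ge1$ is absolute.

**Step 3: a coefficient that enters late.** Put $\eta=1/(2C_1\sqrt N)$ and $R=5/\nu$. Add three scalar variables:
$$f(\chi,x,w_1,w_2)=f_0(\chi)+\frac\nu2\big[(x-\eta u_N)^2+(w_1-x-2R)^2+(w_2+2x-R)^2\big].$$
The minimizer of $f+\theta\|\cdot\|_1$ is given by $\hat\chi$ and
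$$\hat x=\eta\hat u_N,\qquad\hat w_1=2R+\hat x-\theta/\nu,\qquad\hat w_2=R-2\hat x-\theta/\nu.$$
Indeed, these three entries are nonnegative, their partial derivatives all equal $-\theta$, and the gradient in $\chi$ is $\nabla f_0(\hat\chi)$.

Another triangular change of variables shows that the eigenvalues of $\nabla^2f$ lie in $[\sigma^2/L,L]$, for an absolute constant $L\ge2$. Choose $\sigma=L/\sqrt\kappa$, which is at most $1/2$ for $\kappa\ge4L^2$. A positive definite quadratic is a least squares loss up to a constant. We therefore have a Lasso problem with the required conditioning, and $p=6N+5$.

Let $\varrho=1-\gamma\nu$ and choose $N=1+\lceil2\gamma\nu k\rceil\lesssim1+k/\kappa$. Since $\gamma\nu\le1/2$, we have $\varrho\ge4^{-\gamma\nu}$, and so $2^{-N}\le\varrho^k/2$.

**Step 4: the trajectory.** We show by induction that $x^{(i)}=0$ for $i\le k+1$. Suppose this holds up to some $i\le k$.

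Until then, $\chi$ follows PGD for $f_0+\frac\nu2\eta^2u_N^2+\theta\|\cdot\|_1$. Let $\chi^*$ minimize this function. Compare its values at $\chi^*$ and $\hat\chi$, and use strong convexity of $f_0+\theta\|\cdot\|_1$. This gives
$$\|\chi^*-\hat\chi\|^2+\eta^2(u_N^*)^2\le\eta^2\hat u_N^2.$$
So $|u_N^*|\le2^{1-N}$ and $\|\chi^*\|\le C_1\sqrt N$. This iteration is a $\varrho$-contraction started at zero, hence
$$\eta|u_N^{(i)}|\le2^{-N}+\varrho^i/2\le\varrho^i.$$

The other two variables follow scalar recursions, with solutions
$$w_1^{(i)}=(1-\varrho^i)(2R-\theta/\nu),\qquad w_2^{(i)}=(1-\varrho^i)(R-\theta/\nu).$$
It follows that
$$|\partial_xf(\beta^{(i)})|=\big|\nu\eta u_N^{(i)}+\theta(1-\varrho^i)\big|\le\nu\varrho^i+\theta(1-\varrho^i)\le\theta.$$
Soft-thresholding gives $x^{(i+1)}=0$, which completes the induction.

**Step 5: the error.** By (3), the $x$ entries of both $J^{(k)}$ and $J_{\beta^{(k)}}$ are zero. By (12), both errors are at least $\eta q^N$ for all but finitely many $\lambda$.

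We have $\|\hat\beta\|\lesssim\sqrt N+\kappa$ and $\|\nabla f(\hat\beta)\|\le\theta\sqrt p$, so $B\lesssim\kappa\sqrt N$. Using $q\ge e^{-3\sigma}$ and $1/N\ge\sigma e^{-\sigma N}$,
$$\frac{\eta q^N}{B}\ge\frac{q^N}{C\kappa N}\ge\frac{e^{-4\sigma N}}{C\kappa^{3/2}}.$$
Finally $\sigma N\lesssim1+k/\kappa^{3/2}$, which proves the theorem. ∎
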